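# Minimax In-Distribution and Worst-Group Prediction with Elastic Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Wang, Zhang and Lei (2025) bound the in-distribution risk of Elastic Representation (ElRep), trained on $T$ domains with $n$ samples each, by terms of order $(nT)^{-1/2}$ and $(nT)^{-1}$. We show that the same estimator, retuned, achieves $(nT)^{-2/3}$ and $(n^2T)^{-1}$, with no logarithmic factors and no dependence on the dimension. No estimator improves either term. The result needs no covariate moment beyond the second, and the tuning can be done without knowing the noise level or the signal size. We also construct one estimator that is minimax for the average risk and, simultaneously, for the risk of the $m$-th worst domain for every $m$.

## 1 INTRODUCTION

A method that protects minority groups is useful only if it also predicts well on average. Wen et al. (2025) support ElRep with a guarantee of this kind for multi-domain linear regression with $\ell_1$ and $\ell_2$ penalties. Let $R$ bound the $\ell_1$ norm of the parameter, let $\sigma$ be the noise level, and let $\tau$ bound the trace of a matrix dominating all domain covariances. For $\rho^2$-subgaussian covariates, their Theorem 5.1 bounds the in-distribution (ID) risk by
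$$
\tilde O\Big(\frac{\sigma R\sqrt\tau}{\sqrt{nT}}\Big)+\tilde O\Big(\frac{\rho^4R^2\tau}{nT}\Big). \tag{1}
$$

Neither term is sharp. At a fixed confidence level and fixed $\rho$, we prove that the minimax risk in this model has order
$$
\min\Big\{R^2\tau,\ \Big(\frac{\sigma^4R^2\tau}{(nT)^2}\Big)^{1/3}+\frac{R^2\tau}{n^2T}\Big\}. \tag{2}
$$
The last term governs the low-noise regime. It would be $R^2\tau/(nT)^2$ for identically distributed samples, so differences between domains cost exactly a factor $T$ there.

Our contributions are the following.

1. ElRep attains (2) *without subgaussianity*, with explicit dependence on the tails and on the confidence level (Theorem 4.1).
2. A *matching lower bound* holds for all estimators, even those that know the covariate distributions (Theorem 4.2).
3. A data-driven rule tunes the penalties *without knowing $\sigma$ or $R$* (Theorem 4.3).
4. In terms of minimax rates, there is *no trade-off between average and worst-group risk* (Theorem 4.4).

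Section 2 reviews earlier work. Section 3 describes the model and the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED LITERATURE

Two lines of research bear on (1): prediction bounds for $\ell_1$ penalties, and the passage from training error to population error.

In the first line, the classical rates over $\ell_1$ balls involve $\log d$ and the inverse square root of the sample size (Raskutti et al., 2011; Foygel and Srebro, 2011). Van de Geer and Lederer (2013) and Dalalyan et al. (2017) obtain faster fixed-design rates from the geometry of the columns. The former paper is the closest precedent for our noise term. Combined with the convex-hull entropy bounds of Ball and Pajor (1990) and Carl (1997), it gives the exponent $2/3$ for the *training* error, and we do not claim that exponent as new. Lecué and Shang (2026) determine the Lasso's population error instance by instance. They treat i.i.d. Gaussian designs with diagonal covariance, when the error is below the noise variance.

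In the second line, the small-ball method (Mendelson, 2015) handles heavy tails. Oliveira (2016) and Lecué and Mendelson (2017b) prove restricted eigenvalue bounds under weak moment conditions. Lecué and Mendelson (2017a) bound the risk of norm-penalized least squares through fixed points of empirical processes. These results concern i.i.d. samples. A mixture of $T$ Gaussian domains can have small-ball probability of order $1/T$, so treating the pooled data as one population loses the benefit of having many domains.

Wen et al. (2025), following Du et al. (2021), instead compare the two errors in each domain and average the results. That step yields a remainder of order $1/n$, rather than the $1/(nT)$ stated in (1). Our main technical result, Lemma B.2, treats the domains jointly and gives the optimal remainder $1/(n^2T)$. In particular, it completes the proof of (1).

For several training distributions, Wu et al. (2026) study minimax risk under ellipsoidal constraints, and Sagawa et al. (2020) optimize the worst-group loss. Our lower bounds concern quantiles of the loss, as in Ma et al. (2024) and El Hanchi et al. (2024). We are not aware of an earlier result giving the $1/(n^2T)$ term or the simultaneous guarantee of Theorem 4.4.

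## 3 METHODOLOGY

### 3.1 Preliminaries and Notations

Domain $t\in[T]$ supplies a matrix $X_t\in\mathbb R^{n\times d}$ whose rows have law $p_t$. All rows are independent. Put $N=nT$, and let $X$ be the stacked matrix. We observe
$$
Y=X\theta^*+\sigma g,\qquad \|\theta^*\|_1\le R,
$$
where $g\sim\mathcal N(0,I_N)$ is independent of $X$ and $\sigma,R>0$. For $I\subseteq[T]$, the data from the domains in $I$ are denoted by $(X_I,Y_I)$.

Write $\Sigma_t=\mathbb E_{p_t}xx^\top$ and $|v|_t=\|\Sigma_t^{1/2}v\|_2$. The ID risk is
$$
\mathcal E(\theta)=\frac1T\sum_{t=1}^T|\theta-\theta^*|_t^2 .
$$
The $m$-th largest of the numbers $|\theta-\theta^*|_t^2$ is denoted by $\mathcal E_{(m)}(\theta)$. The unit $\ell_1$ ball is $\mathbb B$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

### 3.2 Elastic Estimators

Fix $\alpha\in[0,2]$ and let $\Psi(\theta)=\|\theta\|_1+\alpha\|\theta\|_2$, so that $\|\theta\|_1\le\Psi(\theta)\le3\|\theta\|_1$. The estimator analyzed by Wen et al. is
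$$
\hat\theta\in\arg\min_\theta\ \frac1{2N}\|Y-X\theta\|_2^2+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2,\qquad \lambda_2=\alpha\lambda_1. \tag{3}
$$
Their proof takes $\alpha=2$. Our rates come from the $\ell_1$ part and hold for every $\alpha\in[0,2]$.

To tune (3) from data, let $\tau$ be the trace bound in Assumption 4.1 below, and define
$$
Q_k(\theta)=\|Y-X\theta\|_2^2+\frac{N\tau}{k^2}\Psi(\theta)^2,\qquad
(\hat k,\tilde\theta)\in\underset{1\le k\le N/800,\ \theta}{\arg\min}\ \frac{Q_k(\theta)}{1-400k/N}, \tag{4}
$$
where $k$ is an integer. The denominator is modeled on generalized cross-validation (Craven and Wahba, 1979). Each $k$ requires one convex program. Comparing subgradient conditions shows that $\tilde\theta$ solves (3) with $\lambda_1=\tau\Psi(\tilde\theta)/\hat k^2$.

### 3.3 Thought Experiment

The following heuristic explains (2). Take $d$ independent features of variance $\tau/d$, with coefficients $\pm R/d$. Ignoring them costs $R^2\tau/d^2$, while fitting them costs $\sigma^2d/N$. Equating the two gives the $N^{-2/3}$ term.

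Now remove the noise, let the features vary in only $m$ domains, and take $d=2nm$. Half of the directions are never observed. Each affected domain has risk about $R^2\tau/(nm)^2$, so the ID risk is about $R^2\tau/(n^2Tm)$. This is largest at $m=1$, and it is summable over $m=1,2,4,\dots$. Lemma B.2 proves the corresponding bound for arbitrary covariances.

## 4 THEORETICAL ANALYSIS

### 4.1 ID Prediction

**Settings.** The first assumption is that of Wen et al. The second replaces their subgaussian condition by a uniform integrability condition of small-ball type.

**Assumption 4.1.** There is a matrix $\Sigma$ with $\Sigma_t\preceq\Sigma$ for all $t$ and $\operatorname{Tr}\Sigma\le\tau$, where $\tau>0$.

**Assumption 4.2.** There is $K\ge1$ such that, for all $t$ and $v$,
$$
\mathbb E_{p_t}\min\{\langle x,v\rangle^2,\ K|v|_t^2\}\ge\tfrac12|v|_t^2 .
$$

To interpret $K$, let $\xi=\langle x,v\rangle/|v|_t$.

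- If $\xi$ is $\rho^2$-subgaussian, then $\mathbb E(\xi^2-K)_+\le4\rho^2e^{-K/(2\rho^2)}$, so $K=2\rho^2\log(8\rho^2)$ works.
- If $\mathbb E\xi^4\le2K$, the assumption follows from $\min\{z,K\}\ge z-z^2/(4K)$.
- For multivariate Student laws with any $\nu>2$ degrees of freedom, $K$ depends only on $\nu$.

**Rates.** Fix a confidence parameter $u\ge1$ and put $A=1536$. For $M,a>0$, define
$$
s(M)=\Big(\frac{\sigma^4R^2\tau}{M^2}\Big)^{1/3}+\frac{\sigma^2u}{M},\qquad
\psi_a=\begin{cases}(K/n)^2,& n\ge aKu,\\ Ku/n,& n<aKu,\end{cases}
$$
$$
r_a=\min\Big\{R^2\tau,\ s(N)+\frac{R^2\tau}{T}\psi_a\Big\}.
$$

**Theoretical results.** The main theorem places no restriction on $n$, $T$ or $d$.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, take $\lambda_1=2s(N)/R$. With probability at least $1-7e^{-u}$, every solution of (3) satisfies*
$$
\mathcal E(\hat\theta)\le C\,r_A .
$$
*In particular, if $n\ge AKu$, then*
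$$
\mathcal E(\hat\theta)\le C\Big[\Big(\frac{\sigma^4R^2\tau}{(nT)^2}\Big)^{1/3}+\frac{\sigma^2u}{nT}+\frac{K^2R^2\tau}{n^2T}\Big].
$$

This implies (1) in every regime. Indeed, $\min\{x,y\}$ is at most both $x^{1/4}y^{3/4}$ and $\sqrt{xy}$, so $\min\{R^2\tau,s(N)\}\le2\sigma R\sqrt{\tau u/N}$. Also $\psi_A\le Ku/n$, and $K\le C\rho^4$ in the subgaussian case.

**Theorem 4.2.** *Fix $n,T\ge1$, $\sigma,R,\tau>0$ and $K,u\ge3$. There are a dimension $d$ and laws $p_1,\dots,p_T$ satisfying Assumptions 4.1 and 4.2 such that every estimator $\bar\theta$ obeys*
$$
\sup_{\|\theta^*\|_1\le R}\ \mathbb P\big(\mathcal E(\bar\theta)\ge c\,r_{1/6}\big)>e^{-u}.
$$
*The laws can be taken centered and $\rho^2$-subgaussian with $\rho^2=2K/3$.*

The rates $r_A$ and $r_{1/6}$ are identical outside the window $Ku/6\le n<AKu$. Outside it, ElRep is therefore optimal in all of $n,T,\sigma,R,\tau,K,u$. The jump in $\psi_a$ is real: when $u$ exceeds a multiple of $n/K$, an entire domain can be uninformative with probability above $e^{-u}$.

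Inside the window the rates differ by a factor $O(u^2)$, so at fixed confidence they match everywhere. This proves (2) in the subgaussian model of Wen et al. for each fixed $\rho^2\ge2$.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold, $N\ge800u$, and either $n\ge AKu$ or $N\ge Ku^3$. With probability at least $1-9e^{-u}$, the estimator (4) satisfies*
$$
\mathcal E(\tilde\theta)\le C\Big[s(N)+\frac{R^2\tau}{T}\psi_A\Big].
$$

This estimator uses none of $\sigma,R,K,u$. Its bound lacks only the cap $R^2\tau$, which the zero estimator achieves.

### 4.2 Worst-Group Prediction

**Settings.** We keep the same assumptions and regard each domain as a group. Deducing a worst-group bound from $\mathcal E_{(1)}\le T\mathcal E$ loses a factor $T^{1/3}$ in the leading term. Appendix F removes this loss by minimizing $\Psi$ under residual constraints on selected sets of domains.

**Theoretical results.** Put
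$$
b_m=\min\Big\{R^2\tau,\ s(nm)+\frac{K^2R^2\tau}{(nm)^2}\Big\}.
$$

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold and $n\ge AKu$. There is an estimator $\check\theta$, depending only on the data and $(\Sigma,\tau,\sigma,R,K,u)$, such that with probability at least $1-11e^{-u}$,*
$$
\mathcal E(\check\theta)\le Cr_A\qquad\text{and}\qquad \mathcal E_{(m)}(\check\theta)\le Cb_m\quad\text{for all }m\in[T].
$$
*Conversely, if $K,u\ge3$, then for each $m$ the conclusion of Theorem 4.2 holds with $\mathcal E_{(m)}$ and $b_m$ in place of $\mathcal E$ and $r_{1/6}$.*

The worst-group bound $b_1$ does not depend on $T$, even logarithmically.

The theorem also gives an out-of-distribution guarantee. Suppose the test second-moment matrix is dominated by $\sum_tq_t\Sigma_t$, with all $q_t\ge0$. By rearrangement, the test excess risk is at most $C\sum_mq_{(m)}b_m$, where $q_{(1)}\ge q_{(2)}\ge\cdots$ are the sorted weights. This holds for all such test distributions on one event.

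## 5 CONCLUSION

ElRep is minimax optimal for ID prediction in the model for which it was analyzed, including under heavy tails. A constrained variant is also optimal for every quantile of the domain risks. That variant uses $\Sigma$ and exponentially many constraints, and we do not know an efficient version. The exact location of the jump in $\psi_a$ also remains open.

## References

- Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. *LMS Lecture Note Series* 158.
- Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.
- Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* 29.
- Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31.
- Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.
- Du, S., Hu, W., Kakade, S., Lee, J. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
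- El Hanchi, A., Maddison, C. and Erdogdu, M. (2024). Minimax linear regression under the quantile risk. arXiv:2406.12145.
- Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.
- Lecué, G. and Mendelson, S. (2017a). Regularization and the small-ball method II. arXiv:1608.07681.
- Lecué, G. and Mendelson, S. (2017b). Sparse recovery under weak moment assumptions. arXiv:1401.2188.
- Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.
- Li, W. and Linde, W. (2000). Metric entropy of convex hulls in Hilbert spaces. *Studia Math.* 139.
- Ma, T., Verchand, K. and Samworth, R. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
- Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.
- Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.
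- Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. arXiv:0910.2042.
- Sagawa, S., Koh, P. W., Hashimoto, T. and Liang, P. (2020). Distributionally robust neural networks for group shifts. *ICLR*.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van de Geer, S. and Lederer, J. (2013). The Lasso, correlated design, and improved oracle inequalities. arXiv:1107.0189.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wen, T., Wang, Z., Zhang, Q. and Lei, Q. (2025). Elastic Representation: Mitigating spurious correlations for group robustness. *AISTATS*. arXiv:2502.09850.
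- Wu, D., Chen, L., Misiakiewicz, T. and Mondelli, M. (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

## A Lemmas on Noise and Entropy

We use three standard facts about a standard Gaussian vector $g$.

- **Šidák (1967).** For any vectors $z_j$, $\mathbb P(\max_j|\langle z_j,g\rangle|\le1)\ge\prod_j\mathbb P(|\langle z_j,g\rangle|\le1)$.
- **Maurey (1991).** For a closed set $P$, $\mathbb E\exp(\operatorname{dist}(g,P)^2/4)\le1/\mathbb P(g\in P)$.
- **Sudakov** (see Vershynin, 2018). If $z_1,\dots,z_L$ are $\epsilon$-separated in Euclidean norm, then $\epsilon\sqrt{\log L}\le C\,\mathbb E\max_l\langle g,z_l\rangle$.

Lemma A.2 is a form of the entropy bound of Ball and Pajor and of Carl, proved here for completeness. Deriving such bounds from Gaussian small-ball estimates is also a known idea; see Li and Linde (2000).

**Lemma A.1.** *For a matrix $B$, let $P=\{h:\|B^\top h\|_\infty\le1\}$. Then $\mathbb E\exp(\operatorname{dist}(g,P)^2/4)\le\exp(2\|B\|_F^2)$.*

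*Proof.* A standard normal $G$ satisfies $\mathbb P(|G|\le b)\ge e^{-2/b^2}$ for all $b>0$. For $b\ge\sqrt2$, Chebyshev's inequality gives the lower bound $1-b^{-2}\ge e^{-2/b^2}$. For $b=\sqrt2/y$ with $y\ge1$, concavity in $b$ gives the lower bound $1/(2y)\ge e^{-y^2}$.

Šidák's inequality now yields $\mathbb P(g\in P)\ge e^{-2\|B\|_F^2}$, and Maurey's inequality finishes the proof. ∎

**Lemma A.2.** *There is an absolute $C_0\ge1$ such that, for every matrix $B$ with $d$ columns and every $\epsilon>0$, each nonempty $V\subseteq\mathbb B$ contains an $\epsilon$-net for $\|B\cdot\|_2$ of size at most $\exp(C_0\|B\|_F/\epsilon)$.*

*Proof.* We may assume $F=\|B\|_F>0$. Fix $r>0$, and put $b=\sqrt{rF}$ and $P=\{h:\|B^\top h\|_\infty\le b\}$. Lemma A.1 and Jensen's inequality give $\mathbb E\operatorname{dist}(g,P)\le\sqrt8F/b$. Splitting $g$ into its projection on $P$ and a remainder, we obtain
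$$
\mathbb E\sup\{\langle g,Bv\rangle:\|v\|_1\le2,\ \|Bv\|_2\le r\}\le2b+\sqrt8\,rF/b\le5\sqrt{rF}.
$$
By Sudakov's inequality, the part of $V$ within distance $r$ of any one of its points has an $r/2$-net of size at most $e^{CF/r}$.

Start from one point at a radius $2^L\epsilon\ge2F$, and halve the radius repeatedly. The logarithm of the final size is at most $\sum_{l\ge1}CF/(2^l\epsilon)=CF/\epsilon$. ∎

For real $k>0$, call a matrix with $M$ rows **$k$-regular** if setting at most $3k$ rows to zero makes its squared Frobenius norm at most $3M\tau$.

**Lemma A.3.** *Let $Z$ have $M$ rows.*

*(a) If the rows $z_i$ are independent and $\mathbb E\|z_i\|_2^2\le\tau$, then $Z$ is $k$-regular with probability at least $1-e^{-k}$.*

*(b) If $Z$ is fixed and $k$-regular, then with probability at least $1-e^{-k}$ there is $h$ with*
$$
\|g-h\|_2\le9\sqrt k,\qquad\|Z^\top h\|_\infty\le\sqrt{M\tau/k}.
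$$
*On this event, for all $v$,*
$$
\langle g,Zv\rangle\le9\sqrt k\,\|Zv\|_2+\sqrt{M\tau/k}\,\|v\|_1. \tag{5}
$$

*Proof.* (a) Let $W=\sum_i\min\{1,k\|z_i\|_2^2/(M\tau)\}$. Then $\mathbb Ee^W\le e^{(e-1)k}$, so $\mathbb P(W>3k)\le e^{-k}$. When $W\le3k$, setting the rows with $\|z_i\|_2^2>M\tau/k$ to zero shows regularity.

(b) Let $H$ be the set of zeroed rows and $Z_0$ the resulting matrix. Let $B$ consist of the columns of $\sqrt{k/(M\tau)}\,Z_0$ and the unit vectors $e_i$, $i\in H$. Then $\|B\|_F^2\le6k$. By Lemma A.1 and Markov's inequality, $\operatorname{dist}(g,P)^2\le52k$ with probability at least $1-e^{-k}$.

Take the nearest point $h_0\in P$, and obtain $h$ by setting its coordinates in $H$ to zero. Then $Z^\top h=Z_0^\top h_0$ and $\|g-h\|_2\le\sqrt{52k}+\sqrt{3k}\le9\sqrt k$. ∎

## B From Training Error to Population Error

Assumptions 4.1 and 4.2 hold throughout this section. Write $|v|_\Sigma=\|\Sigma^{1/2}v\|_2$, so that
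$$
|v|_t\le|v|_\Sigma\le\sqrt\tau\|v\|_1. \tag{6}
$$
We first treat a fixed set of domains, using the double-sample argument of Vapnik and Chervonenkis.

**Lemma B.1.** *There is an absolute $C_1$ with the following property. Fix a nonempty $I\subseteq[T]$, and put $M=n|I|$ and $a_I(v)=\min_{t\in I}|v|_t$. With probability at least $1-3e^{-2M/(AK)}$,*
$$
\|X_Iv\|_2^2\ge\frac{M\,a_I(v)^2}{128}\quad\text{for all }v\in\mathbb B\text{ with }a_I(v)\ge\frac{C_1K\sqrt\tau}{M}. \tag{7}
$$

*Proof.* Put $a=C_1K\sqrt\tau/M$ and $\mu=M/(2K)$. By scaling, it suffices to treat $V=\{v\in\mathbb B:a_I(v)=a\}$, which we may assume nonempty. By continuity we may pass to a countable dense subset, which settles measurability.

Let $Z=X_I$, and let $f_v(Z)\in[0,1]^M$ have entries $\min\{1,|(Zv)_i|/(a\sqrt K)\}$. For $v\in V$ and $t\in I$,
$$
\mathbb E_{p_t}\min\{\langle x,v\rangle^2,Ka^2\}\ge\frac{a^2}{|v|_t^2}\,\mathbb E_{p_t}\min\{\langle x,v\rangle^2,K|v|_t^2\}\ge\frac{a^2}2 .
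$$
Thus $\mathbb E\|f_v(Z)\|_2^2\ge\mu$, and Chernoff's bound gives $\mathbb P(\|f_v(Z)\|_2^2<\mu/2)\le e^{-\mu/8}$.

Let $\Omega$ be the event that $\|f_v(Z)\|_2<\sqrt\mu/8$ for some $v\in V$. Outside $\Omega$, every $v\in V$ satisfies $\|Zv\|_2^2\ge Ka^2\mu/64=Ma^2/128$, as required.

Let $Z'$ be an independent copy of $Z$. Let $\Omega'$ be the event that some $v\in V$ has both $\|f_v(Z)\|_2<\sqrt\mu/8$ and $\|f_v(Z')\|_2^2\ge\mu/2$. Conditioning on $Z$ gives $\mathbb P(\Omega)\le\mathbb P(\Omega')+e^{-\mu/8}$.

By Lemma A.3(a), the matrix obtained by stacking $Z$ and $Z'$ is $(\mu/384)$-regular except with probability $e^{-\mu/384}$. Fix such a pair. Let $B$ be the stacked matrix with at most $\mu/128$ rows zeroed, so that $\|B\|_F^2\le6M\tau$. Lemma A.2 gives an $(a\sqrt M/16)$-net of $V$ for $\|B\cdot\|_2$. For $C_1$ large enough, its log-size is at most
$$
16\sqrt6\,C_0\sqrt\tau/a=32\sqrt6\,C_0\mu/C_1\le\mu/64.
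$$
If $w$ is the net point for $v$, then
$$
\|f_v(Z)-f_w(Z)\|_2^2+\|f_v(Z')-f_w(Z')\|_2^2\le\frac{\mu}{128}+\frac{\|B(v-w)\|_2^2}{Ka^2}\le\frac\mu{64}. \tag{8}
$$

Now swap the $i$-th rows of $Z$ and $Z'$ with probability $1/2$, independently over $i$. This preserves the joint law of the two matrices, and it preserves (8). If $\Omega'$ occurs after swapping, then for some net point $w$ the swapped vectors $z=f_w(Z)$ and $z'=f_w(Z')$ satisfy $\|z\|_2\le\sqrt\mu/4$ and $\|z'\|_2\ge\sqrt\mu/2$.

The quantity $W=\|z\|_2^2+\|z'\|_2^2$ does not depend on the swaps. The last two inequalities force $W\ge\mu/4$ and $\sum_i(z_i'^2-z_i^2)\ge W/2$. The summands have independent random signs, and $\sum_i(z_i'^2-z_i^2)^2\le W$. For each $w$ with $W\ge\mu/4$, Hoeffding's inequality bounds the probability by $e^{-W/8}\le e^{-\mu/32}$. A union bound over the net gives
$$
\mathbb P(\Omega)\le e^{-\mu/8}+e^{-\mu/384}+e^{-\mu/64}\le3e^{-M/(768K)}.\qquad∎
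$$

Call $I$ **good** if (7) holds. Put
$$
C_2=\max\{C_1,2AC_0\},\qquad \eta_m=\frac{C_2K\sqrt\tau}{nm},\qquad m_0=\Big\lceil\frac{AKu}{n}\Big\rceil,
$$
and let $\mathcal M=\{m_0,2m_0,4m_0,\dots\}\cap[T]$.

Suppose that for each $m\in\mathcal M$ we fix a deterministic family $\mathcal F_m$ of $m$-element subsets of $[T]$, with $|\mathcal F_m|\le\exp(2C_0\sqrt\tau/\eta_m)$. Since $2C_0\sqrt\tau/\eta_m\le nm/(AK)$, Lemma B.1 gives
$$
\mathbb P\Big(\text{some }I\in\bigcup_m\mathcal F_m\text{ is not good}\Big)\le3\sum_{l\ge0}e^{-2^lu}\le5e^{-u}. \tag{9}
$$
A union bound over all sets of domains would introduce $\log T$. The next proof uses $\Sigma$ to show that families of the above size suffice.

**Lemma B.2.** *With probability at least $1-5e^{-u}$, all $v\in\mathbb R^d$ satisfy*
$$
\frac1T\sum_t|v|_t^2\le\frac CN\|Xv\|_2^2+\frac{C\tau\psi_A}{T}\|v\|_1^2 .
$$

*Proof.* For $m\in\mathcal M$, Lemma A.2 gives an $\eta_m$-net of $\mathbb B$ for $|\cdot|_\Sigma$ of size at most $\exp(C_0\sqrt\tau/\eta_m)$. For each net point $w$ and each integer $j$ with $4\eta_m\le2^j\le\sqrt\tau$, consider
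$$
J(w,j)=\{t:\tfrac34\,2^j\le|w|_t<3\cdot2^j\}.
$$
If this set has at least $m$ elements, put the set of its first $m$ elements into $\mathcal F_m$. There are at most $\sqrt\tau/\eta_m$ values of $j$, so (9) applies. Assume that all these sets are good.

By homogeneity, take $v\in\mathbb B$. Let $L_j=\{t:2^j\le|v|_t<2^{j+1}\}$ and $\ell_j=|L_j|$. Then
$$
\sum_t|v|_t^2\le4\sum_j\ell_j4^j,
$$
and by (6) only levels with $2^j\le\sqrt\tau$ occur. When $\ell_j\ge m_0$, choose $m(j)\in\mathcal M$ with $\ell_j/2<m(j)\le\ell_j$. We split $\sum_j\ell_j4^j$ into three parts.

*Levels with $\ell_j<m_0$.* These contribute at most $\frac43(m_0-1)\tau$.

*Levels with $\ell_j\ge m_0$ and $2^j<4\eta_{m(j)}$.* Here $\ell_j2^j<8\eta_1$ and $2^j<4\eta_1/m_0$. Summing a geometric series bounds their contribution by $64\eta_1^2/m_0$.

*The remaining levels.* Let $w$ be the net point for $v$ at scale $m(j)$. Then $|v-w|_t\le2^j/4$ for every $t$, so $L_j\subseteq J(w,j)$. Hence $J(w,j)$ supplies a good set $I_j$ of size $m(j)$. Every $t\in I_j$ satisfies
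$$
2^{j-1}\le|v|_t<2^{j+2}. \tag{10}
$$
Since $2^{j-1}\ge\eta_{m(j)}$, inequality (7) gives $\|X_{I_j}v\|_2^2\ge n\ell_j4^j/1024$. By (10), each domain lies in at most three of the sets $I_j$. These levels therefore contribute at most $3072\|Xv\|_2^2/n$.

It remains to check that $(m_0-1)\tau+\eta_1^2/m_0\le C\tau\psi_A$. If $n\ge AKu$, then $m_0=1$ and $\eta_1^2=C_2^2\tau(K/n)^2$. Otherwise, use $m_0-1\le AKu/n$ and $\eta_1^2/m_0\le C\tau K/(nu)$. ∎

## C Proof of Theorem 4.1

From now on, let $\kappa(M)=(MR^2\tau/\sigma^2)^{1/3}$. Then
$$
s(M)=\frac{\sigma^2(\kappa(M)+u)}M\ge\frac{R^2\tau}{\kappa(M)^2},\qquad R\sqrt{M\tau/k}\le\sigma k\quad\text{for }k\ge\kappa(M). \tag{11}
$$
Put $k_*=\kappa(N)+u$, so that $N\lambda_1R=2\sigma^2k_*$. By Lemma A.3, inequality (5) holds for $X$ at level $k_*$ with probability at least $1-2e^{-u}$.

Let $\Delta=\hat\theta-\theta^*$. Comparing the objective at $\hat\theta$ and $\theta^*$, and using (5) and (11), gives
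$$
\begin{aligned}
\tfrac12\|X\Delta\|_2^2+N\lambda_1\|\hat\theta\|_1
&\le\sigma\langle g,X\Delta\rangle+3N\lambda_1R\\
&\le\tfrac14\|X\Delta\|_2^2+81\sigma^2k_*+\tfrac12N\lambda_1(\|\hat\theta\|_1+R)+3N\lambda_1R .
\end{aligned}
$$
Therefore
$$
\tfrac14\|X\Delta\|_2^2+\tfrac12N\lambda_1\|\hat\theta\|_1\le44N\lambda_1R.
$$
It follows that $\|\Delta\|_1\le89R$ and $\|X\Delta\|_2^2/N\le352\,s(N)$. Lemma B.2 gives $\mathcal E(\hat\theta)\le C(s(N)+R^2\tau\psi_A/T)$, and (6) gives $\mathcal E(\hat\theta)\le89^2R^2\tau$. The total failure probability is at most $7e^{-u}$. ∎

## D Proof of Theorem 4.2

It suffices to obtain each summand of $r_{1/6}$, capped at $R^2\tau$, and then choose the construction giving the largest value. The Varshamov–Gilbert, Fano and Bretagnolle–Huber bounds used below can be found in Tsybakov (2009).

**The $N^{-2/3}$ term.** Let $\kappa=\kappa(N)$, $d=\lceil32\max\{1,\kappa\}\rceil$ and $p_t=\mathcal N(0,\tau I_d/d)$ for all $t$. The Varshamov–Gilbert bound gives at least $e^{d/8}$ points of $\{\pm R/d\}^d$ at pairwise Hamming distance at least $d/4$. Their squared prediction distances are at least $R^2\tau/d^2$.

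Each of these points has Kullback–Leibler divergence $\kappa^3/(2d^2)$ from the model $\theta^*=0$. By Fano's inequality, every test has average error at least
$$
1-\frac{\kappa^3/(2d^2)+\log2}{d/8}\ge\frac12 .
$$
Hence, for one of the points, with probability at least $1/2$,
$$
\mathcal E(\bar\theta)\ge \frac{R^2\tau}{4d^2}\ge c\min\Big\{R^2\tau,\Big(\frac{\sigma^4R^2\tau}{N^2}\Big)^{1/3}\Big\}.
$$

**The confidence term.** Let $d=1$, $p_t=\mathcal N(0,\tau)$ and $\theta^*=\pm h$, where $h^2=\min\{R^2,\sigma^2u/(4N\tau)\}$. The divergence between the two models is $2N\tau h^2/\sigma^2\le u/2$. By the Bretagnolle–Huber inequality, any test errs under one of them with probability at least $\frac14e^{-u/2}>e^{-u}$. If the sign of $\bar\theta$ is wrong, then $\mathcal E(\bar\theta)\ge\tau h^2$.

For the last term, put $p=3/(2K)\le1/2$ and $\Sigma=\tau I_d/d$. An *active* domain has covariate $x=\beta z/\sqrt p$, where $\beta\sim\mathrm{Bernoulli}(p)$ and $z\sim\mathcal N(0,\Sigma)$ are independent. Other domains have $x=0$. The standardized marginals of an active domain have fourth moment $3/p=2K$ and are $(1/p)$-subgaussian, so both assumptions hold.

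**The last term when $n\ge Ku/6$.** Use one active domain and $d=\lceil\max\{128,8np\}\rceil$. Draw $\theta^*\sim\mathcal N(0,\gamma^2I_d)$ with $\gamma=R/(8d)$. Markov's inequality gives
$$
\mathbb P(\|\theta^*\|_1>R)\le\tfrac18,\qquad \mathbb P(\operatorname{rank}X>d/2)\le\tfrac14.
$$
Given the data, the projection of $\theta^*$ on $\ker X$ is a centered isotropic Gaussian of dimension $q=\dim\ker X$. Among balls of a given radius, the centered one has the largest probability under this law. Thus, when $q\ge d/2$, Chebyshev's inequality gives
$$
\mathbb P\big(\|\bar\theta-\theta^*\|_2^2\le\gamma^2d/4\ \big|\ X,Y\big)\le\mathbb P(\chi_q^2\le q/2)\le8/q\le\tfrac18 .
$$
With probability at least $1/2$, therefore, both $\|\theta^*\|_1\le R$ and $\mathcal E(\bar\theta)\ge R^2\tau/(256d^2T)$. So some fixed $\theta^*\in R\mathbb B$ incurs this loss with probability at least $1/2$. Since $n/K\ge u/6\ge1/2$, we have $d\le Cn/K$, and the loss is at least $cR^2\tau(K/n)^2/T$.

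**The last term when $n<Ku/6$.** Let $d=1$ and $\theta^*=\pm R$, and use $m=\min\{T,\lfloor Ku/(6n)\rfloor\}$ active domains. All covariates vanish with probability
$$
(1-p)^{nm}\ge e^{-3nm/K}\ge e^{-u/2}.
$$
On this event, the data have the same law under both parameters. For one of the parameters, with probability at least $\frac12e^{-u/2}>e^{-u}$,
$$
\mathcal E(\bar\theta)\ge\frac mTR^2\tau\ge cR^2\tau\min\Big\{1,\frac{Ku}{nT}\Big\}.\qquad∎
$$

Singular covariances are not essential here. Give the inactive domains covariates $\sqrt\epsilon z$ instead. As $\epsilon\to0$, their rescaled data $(z,y)$ converge in total variation to a law that does not involve $\theta^*$, uniformly over $R\mathbb B$. The bounds therefore persist for small $\epsilon>0$.

## E Proof of Theorem 4.3

Let $k_*=\kappa(N)+u$ and $S=\sigma^2\|g\|_2^2$. We work on the intersection of three events.

- Inequality (5) holds for $X$ at every level $k+k_*$, $k=1,2,\dots$. This fails with probability at most $2e^{-u}$.
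- We have $\sigma^2N/2\le S\le2\sigma^2N$. This fails with probability at most $2e^{-N/16}\le2e^{-u}$.
- The conclusion of Lemma B.2 holds. This fails with probability at most $5e^{-u}$.

Put $\Delta=\tilde\theta-\theta^*$ and $D=\|X\Delta\|_2^2+N\tau\Psi(\tilde\theta)^2/\hat k^2$. Using $\|\Delta\|_1\le\Psi(\tilde\theta)+R$, then Young's inequality and (11), we get
$$
\begin{aligned}
2\sigma\langle g,X\Delta\rangle
&\le18\sigma\sqrt{\hat k+k_*}\,\|X\Delta\|_2+2\sigma\sqrt{N\tau/\hat k}\,\Psi(\tilde\theta)+2\sigma R\sqrt{N\tau/k_*}\\
&\le\tfrac12D+164\sigma^2(\hat k+k_*).
\end{aligned}
$$
Hence
$$
Q_{\hat k}(\tilde\theta)\ge S+\tfrac12D-164\sigma^2(\hat k+k_*). \tag{12}
$$

Let $L=\lfloor N/800\rfloor$ and $l=\min\{\lceil k_*\rceil,L\}\le2k_*$. The value $U$ of the criterion (4) at $(l,\theta^*)$ satisfies
$$
S\le U\le S+1600\sigma^2l+18N\tau R^2/l^2 .
$$
By minimality, $Q_{\hat k}(\tilde\theta)\le U(1-400\hat k/N)\le U-200\sigma^2\hat k$. Together with (12), this yields
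$$
\tfrac12D+36\sigma^2\hat k\le C\big(\sigma^2k_*+N\tau R^2/l^2\big). \tag{13}
$$

We claim that $\hat k\le Cl$. This is immediate if $l=L$. Otherwise $l\ge k_*$, so the right side of (13) is at most $C\sigma^2k_*$ by (11), and the claim follows. Consequently,
$$
\frac{\|X\Delta\|_2^2}N\le C\Big(s(N)+\frac{R^2\tau}{N^2}\Big),\qquad
\tau\Psi(\tilde\theta)^2\le\frac{\hat k^2D}N\le C\Big(R^2\tau+\frac{\sigma^2u^3}N\Big).
$$
Insert these bounds into Lemma B.2 and use $\psi_A/T\ge N^{-2}$. The only term beyond those claimed is $C(\psi_Au^2/T)\,\sigma^2u/N$. Each of the conditions $n\ge AKu$ and $N\ge Ku^3$ implies $\psi_Au^2/T\le1$, so this term is at most $Cs(N)$. ∎

## F Proof of Theorem 4.4

**Construction.** We use residual constraints in the spirit of the Dantzig selector (Candès and Tao, 2007). Define the closed convex set
$$
\mathcal C(I,k)=\Big\{\theta:\ \exists h,\ \ \|Y_I-X_I\theta-\sigma h\|_2\le9\sigma\sqrt k,\ \ \|X_I^\top h\|_\infty\le\sqrt{n|I|\tau/k}\Big\}.
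$$
For every power of two $m\le T$ with $\kappa_m:=\kappa(nm)\ge1$, put
$$
\zeta_m=\max\{\eta_m,\sqrt\tau/\kappa_m\},\qquad k_m=u+(C_0+1)\kappa_m .
$$
By Lemma A.2, fix a $\zeta_m$-net of $\mathbb B$ for $|\cdot|_\Sigma$ of log-size at most $C_0\sqrt\tau/\zeta_m\le C_0\kappa_m$. For each net point $w$, let
$$
V_{m,w}=\{v\in\mathbb B:|v-w|_\Sigma\le\zeta_m\}.
$$
Among the $m$-element sets $I$ for which $X_I$ is $k_m$-regular, let $\hat I_{m,w}$ maximize $\min_{v\in V_{m,w}}\|X_Iv\|_2$. If there is no such set, omit the pair $(m,w)$. This choice does not depend on the noise.

Let $\check\theta$ minimize $\Psi$ over
$$
R\mathbb B\ \cap\ \mathcal C([T],\kappa(N)+u)\ \cap\ \bigcap_{m,w}\mathcal C(\hat I_{m,w},k_m),
$$
and set $\check\theta=0$ if the intersection is empty.

**The good event.** Let $I^*_{m,w}$ consist of $m$ domains with the largest values of $|w|_t$. These sets are deterministic, and $m_0=1$ because $n\ge AKu$. By (9), all of them are good except with probability $5e^{-u}$. Next,
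$$
\sum_me^{C_0\kappa_m-k_m}\le e^{-u}\sum_{l\ge0}e^{-2^{l/3}}\le2e^{-u}.
$$
So by Lemma A.3(a), every $X_{I^*_{m,w}}$ is $k_m$-regular except with probability $2e^{-u}$. By Lemma A.3(b), applied conditionally on $X$, the point $\theta^*$ lies in every $\mathcal C(\hat I_{m,w},k_m)$ except with probability $2e^{-u}$. It also lies in $\mathcal C([T],\kappa(N)+u)$ except with probability $2e^{-u}$. These probabilities sum to $11e^{-u}$, and we work outside the exceptional events.

**Upper bounds.** Both $\theta^*$ and $\check\theta$ are feasible, so $\Delta=\check\theta-\theta^*$ satisfies $\|\Delta\|_1\le2R$. By (6), every domain risk is at most $4R^2\tau$.

For each constraint $(I,k)$, subtracting the two residual decompositions gives $X_I\Delta=e+\sigma h$, where $\|e\|_2\le18\sigma\sqrt k$ and $\|X_I^\top h\|_\infty\le2\sqrt{n|I|\tau/k}$. Take the inner product with $X_I\Delta$. Since $k\ge\kappa(n|I|)$, inequality (11) gives $\|X_I\Delta\|_2^2\le18\sigma\sqrt k\|X_I\Delta\|_2+4\sigma^2k$, and hence
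$$
\|X_I\Delta\|_2^2\le332\sigma^2k. \tag{14}
$$

We first bound $\mathcal E_{(m)}$. Fix $m$ from the construction, put $v=\Delta/(2R)$, and let $a$ be the $m$-th largest of the numbers $|v|_t$. Choose $w$ with $v\in V_{m,w}$. If $a\ge4\zeta_m$, every $v'\in V_{m,w}$ satisfies
$$
\min_{t\in I^*_{m,w}}|v'|_t\ge a-2\zeta_m\ge a/2\ge\eta_m .
$$
The set $I^*_{m,w}$ is good, and it was eligible in the choice of $\hat I_{m,w}$. Therefore
$$
\|X_{\hat I_{m,w}}v\|_2^2\ge\min_{v'\in V_{m,w}}\|X_{I^*_{m,w}}v'\|_2^2\ge\frac{nm\,a^2}{512}.
$$
Combining this with (14), and including the case $a<4\zeta_m$, we obtain
$$
\mathcal E_{(m)}(\check\theta)=4R^2a^2\le C\Big(R^2\zeta_m^2+\frac{\sigma^2k_m}{nm}\Big)\le C\Big(s(nm)+\frac{K^2R^2\tau}{(nm)^2}\Big).
$$
If $m$ is a power of two with $\kappa_m<1$, then $s(nm)>R^2\tau$ by (11), and the bound $4R^2\tau$ suffices. For general $m$, round down to a power of two, which changes $b_m$ by a factor of at most four.

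For the average risk, apply (14) with $I=[T]$ together with Lemma B.2. No further failure probability is needed. For each $m$, the sets used in Lemma B.2 and the sets $I^*_{m,w}$ together number at most
$$
(1+\sqrt\tau/\eta_m)\exp(C_0\sqrt\tau/\eta_m)\le\exp(2C_0\sqrt\tau/\eta_m),
$$
so the single application of (9) above can be made to their union. This gives $\mathcal E(\check\theta)\le Cr_A$.

**Lower bound.** Apply Theorem 4.2 to a single domain with $nm$ samples. Since $nm\ge Ku/6$, its rate is $b_m$. Split those samples into $m$ domains with the same law, and give the other $T-m$ domains the covariate $x=0$. The added data do not depend on $\theta^*$, and $\mathcal E_{(m)}$ equals the risk in the single-domain problem. ∎
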